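# A short proof of surrogate duality for robust quasiconvex vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a robustly feasible system of uncertain, continuous, cone-convex constraints in a locally convex space. Suzuki and Kuroiwa proved that surrogate min-max duality holds for all continuous cone-quasiconvex objectives exactly when the robust characteristic cone is closed and convex. We give a short proof that quotes only the Hahn–Banach theorem in its textbook forms. We also prove their theorem for uncertain objectives, in which the objective is $\mathbb R^n$-valued, jointly continuous, and properly quasiconcave in a parameter from a compact convex set. Set containment theorems for convex systems and Sion's minimax theorem are not used.

*2010 Mathematics Subject Classification.* 90C26, 90C29, 90C46.

*Key words and phrases.* Surrogate duality, robust vector optimization, quasiconvex function, constraint qualification.

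## 1. Introduction

The data of an optimization problem are often known only to lie in some set. Robust optimization responds by asking for a decision that is feasible for all possible data and is best in the worst case. A central question is whether this worst-case value can be recovered from a dual problem for a single choice of the data; see [1, 2, 9].

For quasiconvex objectives, a natural dual is the surrogate dual, which aggregates the constraints into one scalar inequality; see [14]. Necessary and sufficient constraint qualifications for surrogate duality were found in [16], and under data uncertainty in [18]. Suzuki and Kuroiwa [17, Theorems 3.7 and 4.4] extended this theory to vector-valued objectives. Their proof, the only one we know, relies on two set containment theorems for convex systems [3, 7], on the theory of nonlinear scalarization [6, 13], and on Sion's minimax theorem [15].

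The purpose of this paper is to prove both theorems directly, under the hypotheses of [17], which are recalled in Sections 3 and 4. The proof turns on one property:

> Every affine inequality that holds on the robust feasible set already holds on one of its surrogate relaxations.

A single lemma on affine functions identifies this property with the constraint qualification, and duality follows by separation. For an uncertain objective, we first fix a worst scenario by a short connectedness argument, so that the result for a certain objective applies as it stands. Along the way we obtain the five-way equivalence [17, Theorem 5.1], whose proof is omitted there. The individual tools are classical, and the contribution is the shorter route.

Section 2 contains the notation and the lemma on affine functions. Section 3 treats uncertain constraints, and Section 4 adds an uncertain objective. Section 5 compares the argument with that of [17] and records what is borrowed.

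## 2. Preliminaries

All vector spaces are real. Let $X$ be a locally convex Hausdorff space. Its dual $X^*$ carries the $w^*$-topology, so the dual of $X^*$ is $X$. We write cl, int and cone for closure, interior and conical hull. The indicator function of a set $A$ is $\delta_A$, the Fenchel conjugate of $h$ is $h^*$, and $\overline{\mathbb R}=[-\infty,\infty]$.

A function $h$ with values in $\overline{\mathbb R}$ is *quasiconvex* if $\{h\le t\}$ is convex for all $t\in\mathbb R$, and *quasiconcave* if $-h$ is quasiconvex. In the first case $\{h<m\}$ is convex for all $m\in\overline{\mathbb R}$.

Let $K$ be a closed convex cone in a locally convex space $Y$, and let $K^+$ be the set of $\lambda\in Y^*$ that are nonnegative on $K$. A map $p$ from a convex set to $Y$ is called

- *$K$-convex* if $(1-t)p(x)+tp(x')\in p((1-t)x+tx')+K$ for all $x,x'$ and $t\in[0,1]$;
- *$K$-quasiconvex* if $p^{-1}(y-K)$ is convex for all $y\in Y$;
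- *proper quasi $K$-concave* if $p((1-t)x+tx')\in (p(x)+K)\cup(p(x')+K)$ for all $x,x'$ and $t\in(0,1)$.

We use the Hahn–Banach theorem in three standard forms; see [21].

- **(S1)** If a point of a locally convex space lies outside a nonempty closed convex cone, some continuous linear functional is positive at the point and nonpositive on the cone.
- **(S2)** If $D,G\subset X$ are disjoint convex sets and $G$ is open, some continuous affine function is nonpositive on $D$ and positive on $G$. (A constant serves if either set is empty.)
- **(S3)** A proper lower semicontinuous convex function on $X$ is the supremum of its continuous affine minorants.

We identify $(x^*,\alpha)\in E:=X^*\times\mathbb R$ with the affine function $x\mapsto\langle x^*,x\rangle-\alpha$. Then $\operatorname{epi}h^*$ is simply the set of continuous affine minorants of $h$, and $(0,1)$ is the constant function $-1$. For $D\subset X$ and $P\subset E$, put
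$$
D^\circ=\{a\in E\mid a\le0\text{ on }D\},\qquad S(P)=\{x\in X\mid \forall a\in P,\ a(x)\le0\}.
$$
The set $D^\circ=\operatorname{epi}\delta_D^*$ is a closed convex cone containing $(0,1)$. The next lemma is a form of the linear Farkas lemma; compare [4].

**Lemma 2.1.** *If $P\subset E$ is a closed convex cone with $(0,1)\in P$ and $S(P)\neq\emptyset$, then $P=S(P)^\circ$.*

*Proof.* Clearly $P\subset S(P)^\circ$. Let $a\in E\setminus P$. By (S1), there are $y\in X$ and $t\in\mathbb R$ such that $\ell(x^*,\alpha)=\langle x^*,y\rangle-t\alpha$ is nonpositive on $P$ and positive at $a$. Since $(0,1)\in P$, we have $t\ge0$.

Choose $\bar x\in S(P)$ and then $s>0$ with $a(\bar x)+s\ell(a)>0$. The point $x=(\bar x+sy)/(1+st)$ satisfies
$$
(1+st)\,b(x)=b(\bar x)+s\ell(b)\qquad\text{for all } b\in E.
$$
Hence $x\in S(P)$ and $a(x)>0$, so $a\notin S(P)^\circ$. □

## 3. Surrogate duality with uncertain constraints

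From now on we make the following assumptions.

- $X$, $Y$ and $Z\ne\{0\}$ are locally convex Hausdorff spaces, and $A\subset X$ is closed and convex.
- $K\subset Y$ is a nonempty closed convex cone, and $C\subset Z$ is a pointed closed convex cone with nonempty interior.
- $\mathcal V$ is a nonempty set, and $g:X\times\mathcal V\to Y$ is such that each $g(\cdot,v)$ is continuous and $K$-convex.
- The robust feasible set $F=\{x\in A\mid\forall v\in\mathcal V,\ g(x,v)\in-K\}$ is nonempty.

For an objective $f:X\to Z$, the robust counterpart is the problem of minimizing $f$ over $F$, in the following sense.

**Definition 3.1.** A point $x_0\in F$ is *weakly optimal* for $f$ if no $x\in F$ satisfies $f(x)\in f(x_0)-\operatorname{int}C$.

For $j=(v,\lambda)\in J:=\mathcal V\times K^+$, the function $g_j=\lambda\circ g(\cdot,v)$ is continuous and convex. Put
$$
F_j=\{x\in A\mid g_j(x)\le0\},\qquad
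N_j=\operatorname{cl}\bigl(\operatorname{cone}\operatorname{epi}g_j^*+\operatorname{epi}\delta_A^*\bigr),\qquad
N=\bigcup_{j\in J}N_j .
$$
The sets $F_j$ are the surrogate relaxations, and $N$ is the *robust characteristic cone* of [17]. By (S1) applied to $-K$, we have $F=\bigcap_j F_j$. In particular, $F$ is convex.

**Proposition 3.2.** *The cone $N$ is closed and convex if and only if*

**(H)** *every $a\in E$ that is nonpositive on $F$ is nonpositive on some $F_j$.*

*Proof.* The set $N_j$ is the smallest closed convex cone containing the continuous affine minorants of $g_j$ and those of $\delta_A$. So $x\in S(N_j)$ exactly when all these minorants are nonpositive at $x$. By (S3), this means $S(N_j)=F_j$, and Lemma 2.1 gives $N_j=F_j^\circ\subset F^\circ$.

Thus (H) says that $N=F^\circ$, and $F^\circ$ is closed and convex. Conversely, if the cone $N$ is closed and convex, then Lemma 2.1 gives $N=F^\circ$, because $S(N)=\bigcap_jF_j=F$. □

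For $e\in\operatorname{int}C$ and $z_0\in Z$, the scalarizing function of [6, 13] is
$$
\varphi_{e,z_0}(z)=\inf\{t\in\mathbb R\mid z\in z_0+te-C\}.
$$
We need only the following known facts, which come directly from this definition and the inclusion $C+\operatorname{int}C\subset\operatorname{int}C$.

**Lemma 3.3.**

(i) *Each $\varphi=\varphi_{e,z_0}$ is real-valued, and for $t\in\mathbb R$,*
$$
\{\varphi\le t\}=z_0+te-C,\qquad \{\varphi<t\}=z_0+te-\operatorname{int}C.
$$

(ii) *For each $z\in Z$, we have $\varphi\le\varphi(z)$ on $z-C$, and $\varphi<\varphi(z)$ on $z-\operatorname{int}C$.*

(iii) *Let $f:X\to Z$ be any map. A point $x_0\in F$ is weakly optimal for $f$ if and only if, for every $e\in\operatorname{int}C$, there is $z_0\in Z$ such that $x_0$ minimizes $\varphi_{e,z_0}\circ f$ over $F$.*

*Proof.* (i) Fix $z$ and put $w=z_0-z$. The set $T=\{t\mid w+te\in C\}$ is closed, and with each number it contains all larger ones. For large $s$ we have $se\pm w\in\operatorname{int}C$, so $s\in T$. Also $-s\notin T$: otherwise $0=(w-se)+(se-w)\in\operatorname{int}C$, and then $C=Z$ would not be pointed. Hence $\varphi(z)$ is finite and $T=[\varphi(z),\infty)$, which is the first formula. The second follows because $w+te\in\operatorname{int}C$ exactly when $t-\varepsilon\in T$ for some $\varepsilon>0$.

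(ii) Apply (i) with $t=\varphi(z)$.

(iii) If $x_0$ is weakly optimal, take $z_0=f(x_0)$. Then (i) gives $\varphi_{e,z_0}(f(x_0))\le0\le\varphi_{e,z_0}(f(x))$ for all $x\in F$. If $x_0$ is not weakly optimal, then by (ii) it minimizes no $\varphi_{e,z_0}\circ f$ over $F$. □

We can now prove the first duality theorem.

**Theorem 3.4.** *Under the assumptions of this section, conditions* (i)–(iii) *are equivalent.*

(i) *$N$ is closed and convex.*

(ii) *Every upper semicontinuous quasiconvex $h:X\to\overline{\mathbb R}$ satisfies*
$$
\inf_{x\in F}h(x)=\max_{j\in J}\,\inf_{x\in F_j}h(x).
$$

(iii) *For every continuous $C$-quasiconvex $f:X\to Z$, a point $x_0\in F$ is weakly optimal for $f$ if and only if, for every $e\in\operatorname{int}C$, there is $z_0\in Z$ with*
$$
\varphi_{e,z_0}(f(x_0))=\max_{j\in J}\,\inf_{x\in F_j}\varphi_{e,z_0}(f(x)). \tag{3.1}
$$

*Proof.* (i)⇒(ii). Let $m=\inf_Fh\in\overline{\mathbb R}$. The open convex set $G=\{h<m\}$ misses $F$, so by (S2) some $a\in E$ is nonpositive on $F$ and positive on $G$. By (H), $a$ is nonpositive on some $F_j$. This $F_j$ misses $G$, that is, $\inf_{F_j}h\ge m$. The reverse inequality holds for every $j$, since $F\subset F_j$.

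(ii)⇒(iii). By Lemma 3.3(i), $\varphi_{e,z_0}\circ f$ is upper semicontinuous and quasiconvex. So by (ii), equation (3.1) says that $x_0$ minimizes this function over $F$. Now apply Lemma 3.3(iii).

(iii)⇒(i). We verify (H). Let $a\in F^\circ$, fix $e\in\operatorname{int}C$ and $x_0\in F$, and put
$$
f(x)=\min\{0,-a(x)\}\,e.
$$
The coefficient of $e$ is continuous, and it is monotone along every segment. Hence $f$ is continuous and $C$-quasiconvex. Since $f=0$ on $F$ and $0\notin\operatorname{int}C$, the point $x_0$ is weakly optimal.

By (iii), there are $z_0$ and $j$ such that $\varphi_{e,z_0}(f(x))\ge\varphi_{e,z_0}(0)$ for all $x\in F_j$. For these $x$, Lemma 3.3(ii) gives $f(x)\notin-\operatorname{int}C$, and hence $a(x)\le0$. □

## 4. Surrogate duality with uncertain objective and constraints

We keep the assumptions of Section 3 and take $Z=\mathbb R^n$ with $n\geq1$, $C=\mathbb R^n_+$ and $\mathbb R^n_{++}=\operatorname{int}C$. Let $\mathcal U$ be a nonempty compact convex subset of a topological vector space.

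Let $\mathcal F$ be the class of continuous maps $f:X\times\mathcal U\to\mathbb R^n$ such that each $f(\cdot,u)$ is $\mathbb R^n_+$-quasiconvex and each $f(x,\cdot)$ is proper quasi $\mathbb R^n_+$-concave. Following [12, 17], put
$$
\hat f(x)=\Bigl(\max_{u\in\mathcal U}f_1(x,u),\dots,\max_{u\in\mathcal U}f_n(x,u)\Bigr).
$$
The robust counterpart is now the problem of minimizing the set $f(x,\mathcal U)$ over $x\in F$, with the solution concept of [17].

**Definition 4.1.** A point $x_0\in F$ is a *robust solution* for $f$ if no $x\in F$ satisfies $f(x,\mathcal U)\subset\hat f(x_0)-\mathbb R^n_{++}$.

Since the maxima are attained, this inclusion is the same as $\hat f(x)\in\hat f(x_0)-\mathbb R^n_{++}$. So the robust solutions for $f$ are exactly the weakly optimal points for $\hat f$.

The next lemma selects a worst scenario. Its proof uses the connectedness method of Wu [20], Tuy [19] and Joó [10]; see also [5, 8, 11]. Joint semicontinuity makes the argument especially short.

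**Lemma 4.2.** *Let $h:X\times\mathcal U\to\overline{\mathbb R}$ be jointly upper semicontinuous, quasiconvex in $x$ and quasiconcave in $u$. Put $m=\inf_{x\in F}\sup_{u\in\mathcal U}h(x,u)$. Then some $\bar u\in\mathcal U$ satisfies $h(x,\bar u)\ge m$ for all $x\in F$.*

*Proof.* For $x\in F$, the set $U(x)=\{u\in\mathcal U\mid h(x,u)\ge m\}$ is closed and convex. It is nonempty because $h(x,\cdot)$ attains its supremum. Suppose these sets have no common point. By compactness, $U(x_0)\cap\dots\cap U(x_k)=\emptyset$ for some $x_0,\dots,x_k\in F$. Take $k$ as small as possible, and note that $k\ge1$. For $t\in[0,1]$, put
$$
y_t=(1-t)x_0+tx_1\in F,\qquad W_t=U(y_t)\cap U(x_2)\cap\dots\cap U(x_k),
$$
where $W_t=U(y_t)$ if $k=1$.

Each $W_t$ is nonempty by minimality, is connected by convexity, and lies in $W_0\cup W_1$ by quasiconvexity in $x$. As $W_0$ and $W_1$ are disjoint and closed, each $W_t$ meets exactly one of them. Therefore the sets
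$$
T_i=\{t\in[0,1]\mid W_t\cap W_i\ne\emptyset\},\qquad i=0,1,
$$
partition $[0,1]$, and $i\in T_i$. Each $T_i$ is closed, being the projection of the compact set $\{(t,u)\in[0,1]\times W_i\mid h(y_t,u)\ge m\}$. This contradicts the connectedness of $[0,1]$. □

The second duality theorem now reduces to the first.

**Theorem 4.3.** *Under the assumptions of this section, conditions* (i)–(iii) *are equivalent.*

(i) *$N$ is closed and convex.*

(ii) *Every continuous $h:X\times\mathcal U\to\overline{\mathbb R}$ that is quasiconvex in $x$ and quasiconcave in $u$ satisfies*
$$
\inf_{x\in F}\,\sup_{u\in\mathcal U}h(x,u)=\max_{j\in J,\,u\in\mathcal U}\ \inf_{x\in F_j}h(x,u).
$$

(iii) *For every $f\in\mathcal F$, a point $x_0\in F$ is a robust solution for $f$ if and only if, for every $e\in\mathbb R^n_{++}$, there is $z_0\in\mathbb R^n$ with*
$$
\sup_{u\in\mathcal U}\varphi_{e,z_0}(f(x_0,u))=\max_{j\in J,\,u\in\mathcal U}\ \inf_{x\in F_j}\varphi_{e,z_0}(f(x,u)). \tag{4.1}
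$$

*Proof.* (i)⇒(ii). Take $m$ and $\bar u$ from Lemma 4.2. Theorem 3.4(ii), applied to $h(\cdot,\bar u)$, gives $j$ with $\inf_{F_j}h(\cdot,\bar u)\ge m$. On the other hand, every pair $(j,u)$ satisfies $\inf_{F_j}h(\cdot,u)\le\inf_Fh(\cdot,u)\le m$.

(ii)⇒(iii). For the cone $\mathbb R^n_+$, the definition of the scalarizing function reads
$$
\varphi_{e,z_0}(z)=\max_{1\le i\le n}\frac{z_i-z_{0,i}}{e_i}.
$$
So $h=\varphi_{e,z_0}\circ f$ is continuous, and exchanging the maxima over $i$ and $u$ gives $\sup_uh(x,u)=\varphi_{e,z_0}(\hat f(x))$. Moreover, $h$ is quasiconvex in $x$ by Lemma 3.3(i) and quasiconcave in $u$ by Lemma 3.3(ii). By (ii), equation (4.1) therefore says that $x_0$ minimizes $\varphi_{e,z_0}\circ\hat f$ over $F$. Now apply Lemma 3.3(iii) to $\hat f$.

(iii)⇒(i). Every continuous $\mathbb R^n_+$-quasiconvex map on $X$, regarded as independent of $u$, belongs to $\mathcal F$. For these maps, (iii) is condition (iii) of Theorem 3.4. □

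## 5. Discussion

**Strength of the statements.** The equivalences (i)⇔(iii) in Theorems 3.4 and 4.3 are Theorems 3.7 and 4.4 of [17], respectively. The five distinct conditions in our two theorems are those of [17, Theorem 5.1]. Since (i) does not involve $\mathcal U$, one may either fix $\mathcal U$ or let it vary with the objective.

The conventions that $\mathcal U$ and $\mathcal V$ are nonempty and that $Z\ne\{0\}$ are implicit in [17]. They are needed there for the maxima to exist and for $\varphi_{e,z_0}$ to be real-valued.

The proof also gives slightly more than [17]. The cone $K$ need not be solid or pointed, and joint upper semicontinuity of $h$ is enough in Theorem 4.3(ii).

**What is simplified.** The table lists the ingredients of the original proof and what takes their place.

| In [17] | Here |
|---|---|
| Two quoted theorems on convex systems (Theorems 2.1 and 2.2), and the epigraph formulas derived from them (Theorem 3.4) | Lemma 2.1, proved by one separation and applied to $N_j$ and to $N$ |
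| Seven quoted properties of scalarization and a translation formula (Theorem 3.2, Proposition 3.3) | Two level set formulas and their immediate consequences (Lemma 3.3) |
| A separate scalarization theory for the set-valued problem (Theorems 4.2 and 4.3) | An exchange of two maxima |
| Continuity of the worst-case objective, followed by Sion's theorem on each relaxation | Lemma 4.2, applied once on $F$ |
| Both directions of the first theorem argued again by analogy for the second | A direct application of Theorem 3.4 |

**What is borrowed.** Two ideas in the proof of Theorem 3.4 come from [17], which builds on [16, 18]. These are the separation of a strict level set from $F$, and the use of a truncated affine objective for the converse. The identity $N_j=F_j^\circ$ is [17, Theorem 3.4(i)], obtained here directly. Lemmas 2.1, 3.3 and 4.2 are known in substance, as indicated before each of them. Their proofs are included so that none of the work is left to a citation.

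## 6. Conclusion

For robustly feasible, continuous, cone-convex constraints, the robust characteristic cone is closed and convex exactly when (H) holds. One separation turns (H) into surrogate duality for upper semicontinuous quasiconvex functions, and one test objective gives the converse. The vector theorems of Suzuki and Kuroiwa follow from the level sets of the scalarizing function and, for objectives in $\mathcal F$, from the choice of a single worst scenario.
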